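# Marking the Close in Equilibrium Price Formation with a Major Player: the Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the securities market of Fujii and Takahashi, in which a major firm with convex holding costs trades with linear-quadratic price takers who value their final positions at a fraction $\delta<1$ of the closing price. The major firm may not trade at the closing instant. We ask whether this rule stops her from profiting by moving that price. Suppose that the terminal penalties of the minor firms differ by at most a factor $\kappa$. We prove that all such markets have an equilibrium if and only if $(\sqrt\kappa-1)((1-\delta)^{-1/2}-1)\le C_n$, where $C_1=4$ for one security and $C_n=2$ for $n\ge2$ securities. This holds for finite populations and in the mean-field limit, with common and idiosyncratic noise. Up to the threshold, equilibria are unique and converge to the mean-field limit for conditionally i.i.d. minor firms. Beyond it, some markets offer the major firm unbounded profit, and some mean-field markets have a unique equilibrium although their large finite, fully informed counterparts have none.

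## 1 Introduction

When a price impact model is specified exogenously, one of the first things to check is that it cannot be manipulated. Huberman & Stanzl [13] and Gatheral [10] studied profitable round trips. Alfonsi, Schied & Slynko [2] and Klöck, Schied & Sun [15] identified weaker irregularities, including negative expected execution costs. A separate literature treats the manipulation of closing and settlement prices, known as *marking the close*; see Kumar & Seppi [16], Hillion & Suominen [12] and, recently, Dai, Jia & Yu [5]. There the manipulator has an outside interest in the closing price.

In mean field models of price formation, the price is instead determined by market clearing. Such models were introduced by Gomes & Saúde [11], Shrivats, Firoozi & Jaimungal [19] and Fujii & Takahashi [7, 8]. See Cecchin et al. [4] for weak equilibria among asymmetrically informed price takers. In [9], Fujii & Takahashi added a major agent, whose price impact is then endogenous. The minor agents mark their final positions to the closing price with a discount factor $\delta<1$, and the major agent is forbidden to trade at the closing time. Fujii [6, Remark 3.2] later dropped the closing price from the costs because of the danger of manipulation, and mentioned this prohibition as the alternative remedy.

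The results of [9] need a further hypothesis, (Minor-B), which says that $\delta$ is small or that the minor agents' terminal penalties are nearly equal. It makes the terminal condition of a forward-backward stochastic differential equation (FBSDE) monotone in the sense of Peng & Wu [18]. Conditions of this type, also called weak or displacement monotonicity, underlie much of the global theory of mean field games [1, 14]. They are sufficient conditions, and we know of no work asking what happens to this market without them.

In this paper we ask when the major agent can mark the close in spite of the prohibition. Let $\kappa$ bound the ratio between the terminal penalties, as in Definition 3.1. We show that the endogenous impact cost is nonnegative in all such markets, and that all of them have an equilibrium, exactly when

$$
(\sqrt\kappa-1)\Bigl(\frac1{\sqrt{1-\delta}}-1\Bigr)\le C_n,\qquad 
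C_n:=\begin{cases}4,&n=1,\\ 2,&n\ge2,\end{cases}\tag{1.1}
$$

where $n$ is the number of securities. For example, with penalties $1$ and $4$, (Minor-B) requires $\delta<2/5$. The true range is $\delta\le 8/9$ for several securities and $\delta\le 24/25$ for one.

The manipulation needs no outside interest. The major agent sells a large amount early and buys part of it back shortly before the close. This leaves the agents with the highest penalty short, which lifts the closing price. Since the minor agents foresee the high mark, they pay more for everything she sells.

The sufficiency of the constant $2$ is a form of the theorem of Strang [20] and Nicholson [17] on products of positive matrices. For several securities, what is new is its necessity. For one security, monotonicity of the terminal condition is not necessary. To reach the constant $4$ we introduce a nonlinear functional of pairs of agents, which bounds from below the fees needed to push them into opposite positions. This estimate allows random coefficients and any horizon.

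The paper is organized as follows. Section 2 fixes the notation. Section 3 clears the market for a given order flow and states the main theorem. Section 4 constructs the equilibrium under (1.1), and Section 5 constructs manipulations when (1.1) fails. Section 6 shows that the same threshold governs the mean-field limit. Section 7 lets the major agent mark her own position. A penalization lemma is proved in the Appendix.

## 2 Notations

As in [9], the filtered space $(\overline\Omega^0,\overline{\mathbb F}^0)$ carries the common Brownian motion. The spaces $(\overline\Omega^i,\overline{\mathbb F}^i)$, $i\ge1$, are independent copies of one space, each carrying an idiosyncratic Brownian motion and an initial random variable $\xi^i$. To treat both kinds of market at once, we work on the product of a *common* space $(\Omega^c,\mathbb G)$ and a *private* space $\Omega^p$.

- In the **$N$-agent market**, $\Omega^c=\prod_{i=0}^N\overline\Omega^i$ and $\Omega^p=\{1,\dots,N\}$. The label has the uniform law and is known at time $0$. As in [9], every agent has full information.
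- In the **mean-field market**, $\Omega^c=\overline\Omega^0$ and $\Omega^p=\overline\Omega^1$.

A random variable is called *common* if it depends only on $\omega^c$. For a given $T>0$ we use the following notation.

- $\mathbb F$ is the augmented product filtration, and $\mathbb E_t:=\mathbb E[\,\cdot\,|\mathcal F_t]$. The operator $\mathbb E_t$ preserves common variables.
- $\mathbb H$ is the space of square integrable, $\mathbb F$-progressive, $\mathbb R^n$-valued processes, with inner product $(a,b):=\mathbb E\int_0^T\langle a_t,b_t\rangle dt$. Its subspace of common processes is $\mathbb H_c$.
- $\|\cdot\|$ is the norm of $\mathbb H$, or the $\mathbb L^2$ norm of a random variable.
- $\mathbb S^2$ is the space of continuous adapted processes with square integrable supremum.
- $\mathfrak m$ is integration over $\Omega^p$, that is, the population average. It is the orthogonal projection of $\mathbb H$ onto $\mathbb H_c$.

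All coefficient matrices are symmetric and are ordered as quadratic forms. Throughout, $\delta\in[0,1)$, $\kappa\ge1$, and

$$\theta:=\frac{\delta}{1-\delta},\qquad k:=\sqrt\kappa .$$

With this notation, (1.1) is equivalent to

$$
\theta(k-1)^2\le 8(k+1)\quad(n=1),\qquad\qquad \theta(k-1)^2\le 4k\quad(n\ge2).\tag{2.1}
$$

## 3 The endogenous price impact

### 3.1 Problem description

A price consists of a process $\varpi\in\mathbb H_c$ and a closing price $\varpi_T\in\mathbb L^2(\mathcal G_T)$. A minor agent chooses a trading speed $\alpha\in\mathbb H$ and holds $X_t=\chi_t+\int_0^t\alpha_sds$. Here $\chi$ collects his initial position and his clients' orders. Taking the price as given, he minimizes

$$
\begin{aligned}
\mathbb E\Bigl[\int_0^T\Bigl(&\langle\varpi_t,\alpha_t\rangle+\tfrac12\langle\alpha_t,\Lambda_t\alpha_t\rangle+\tfrac12\langle X_t,c^f_tX_t\rangle+\langle h^f_t,X_t\rangle\Bigr)dt\\
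&+\tfrac12\langle X_T,c^gX_T\rangle+\langle h^g-\delta\varpi_T,X_T\rangle\Bigr].
\end{aligned}\tag{3.1}
$$

**Assumption 3.1 (Minor).** The process $\Lambda$ is common and progressive, $c^f$ is progressive, and $c^g$ is $\mathcal F_T$-measurable. For positive constants $\underline\lambda,\gamma^f,\gamma^g,L$,
$$\underline\lambda I\le\Lambda\le LI,\qquad \gamma^fI\le c^f\le LI,\qquad \gamma^gI\le c^g\le LI .$$
Moreover, $\chi\in\mathbb S^2$, $h^f\in\mathbb H$ and $h^g\in\mathbb L^2(\mathcal F_T)$.

For $\alpha\in\mathbb H$, put

$$
Y^\circ_t:=\mathbb E_t\Bigl[c^gX_T+h^g+\int_t^T(c^f_sX_s+h^f_s)ds\Bigr],\qquad Y_t:=Y_t^\circ-\delta\,\mathbb E_t[\varpi_T].\tag{3.2}
$$

The cost (3.1) is strongly convex with gradient $\Lambda\alpha+Y+\varpi$. Hence $\alpha$ is optimal if and only if

$$\Lambda\alpha+Y+\varpi=0.\tag{3.3}$$

Let $\beta\in\mathbb H_c$ be the major agent's trading speed per minor agent. A price *clears* $\beta$ if the optimal $\alpha$ satisfies

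$$\mathfrak m(\alpha)+\beta=0,\qquad \varpi_T=-\mathfrak m(Y_T).\tag{3.4}$$

The first equation gives $\varpi=\Lambda\beta-\mathfrak m(Y)$. The second is this relation at time $T$ under the rule $\beta_T=0$ of [9].

We show below that there is a unique clearing price $\varpi(\beta)$. The major agent holds $X^0_t=\chi^0_t+\int_0^t\beta_sds$ and minimizes $J(\beta):=(\beta,\varpi(\beta))+J_0(\beta)$, where

$$
J_0(\beta):=\mathbb E\Bigl[\int_0^T\Bigl(\tfrac12\langle\beta_t,\Lambda^0_t\beta_t\rangle+f_0(t,X^0_t)\Bigr)dt+g_0(X_T^0)\Bigr].
$$

An *equilibrium* is a minimizer of $J$ on $\mathbb H_c$ together with its clearing price.

**Assumption 3.2 (Major).** The data $\Lambda^0,\chi^0,f_0$ are $\overline{\mathbb F}^0$-progressive and $g_0$ is $\overline{\mathcal F}^0_T$-measurable, with $0\le\Lambda^0\le LI$ and $\chi^0\in\mathbb S^2$. The functions $f_0(t,\cdot)$ and $g_0$ are convex with $L$-Lipschitz gradients. At $x=0$ their values are integrable and their gradients are square integrable.

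Both assumptions are in force from now on. Up to terms that the agents cannot influence, they cover the model of [9] without (Minor-B). Our counterexamples satisfy all the other assumptions of [9].

### 3.2 Clearing the market for a given order flow

Clearing by itself needs no restriction on $\delta$. We treat the price as a Lagrange multiplier, a point of view familiar from [3, 11].

**Theorem 3.1.** *For every $\beta\in\mathbb H_c$ there is a unique $\alpha\in\mathbb H$ such that $\mathfrak m(\alpha)=-\beta$ and $w:=-(\Lambda\alpha+Y^\circ)$ is common. Put $\zeta:=-\mathfrak m(Y_T^\circ)$. For every $\delta\in[0,1)$, the unique clearing price is*

$$\varpi_t=w_t+\theta\,\mathbb E_t[\zeta],\qquad\varpi_T=(1+\theta)\zeta,\tag{3.5}$$

*and the minor agents trade at speed $\alpha$. The maps $\beta\mapsto\alpha,w,\zeta$ are affine and do not depend on $\delta$. Their Lipschitz constants depend only on $(T,L,\underline\lambda)$.*

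*Proof.* Minimize (3.1), with zero price, over the closed affine space $\{\mathfrak m(\alpha)=-\beta\}$. The unique minimizer is characterized by $\Lambda\alpha+Y^\circ\in(\ker\mathfrak m)^\perp=\mathbb H_c$. This proves the first claim.

The difference $Y-Y^\circ$ is common, so (3.3) and (3.4) force the trading speed to be this $\alpha$. The closing condition becomes $\varpi_T=\zeta+\delta\varpi_T$, and (3.3) then gives (3.5). Conversely, (3.5) satisfies (3.3) and (3.4).

The equations are affine, and their linear part is obtained by setting $\chi=h^f=h^g=0$. In that case, comparison with the feasible point $-\beta$ gives $\underline\lambda\|\alpha\|^2\le L(1+T+T^2)\|\beta\|^2$. The bounds for $w$ and $\zeta$ follow from (3.2). ∎

### 3.3 The impact cost and the main result

The *response* to an order flow $b\in\mathbb H_c$ is the unique solution $(a,x,y)$ of

$$
\begin{gathered}
x_t=\int_0^ta_sds,\qquad y_t=\mathbb E_t\Bigl[c^gx_T+\int_t^Tc^f_sx_sds\Bigr],\\
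\mathfrak m(a)=-b,\qquad w_b:=-(\Lambda a+y)\in\mathbb H_c .
\end{gathered}\tag{3.6}
$$

The price impact of $b$ is
$$\mathcal Ab:=\varpi(b)-\varpi(0)=w_b-\theta\,\mathbb E_\cdot[\mathfrak m(c^gx_T)].$$
For $\tilde a\in\mathbb H$ with primitive $\tilde x$, Fubini's theorem gives

$$
-(\tilde a,w_b)=\mathcal E(a,\tilde a):=(a,\Lambda\tilde a)+(x,c^f\tilde x)+\mathbb E\langle x_T,c^g\tilde x_T\rangle .\tag{3.7}
$$

We have $(b,w_b)=-(a,w_b)$ and $\int_0^Tb_tdt=-\mathfrak m(x_T)$. The *impact cost* $Q(b):=(b,\mathcal Ab)$ is therefore

$$
Q(b)=\mathcal E(a,a)+\theta\,\Gamma(b),\qquad \Gamma(b):=\mathbb E\bigl\langle\mathfrak m(x_T),\mathfrak m(c^gx_T)\bigr\rangle,\tag{3.8}
$$

and

$$J(\beta)=Q(\beta)+(\beta,\varpi(0))+J_0(\beta).\tag{3.9}$$

A round trip has $\Gamma(b)=0$, so its impact cost is never negative. The issue is whether the major agent can be paid for *acquiring* a position.

**Definition 3.1.** A market has *spread at most $\kappa$* if $\mathfrak c\le c^g\le\kappa\,\mathfrak c$ for some $\mathcal G_T$-measurable positive definite matrix $\mathfrak c$.

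**Theorem 3.2.** *Fix $n$, $T$, $\delta$ and $\kappa$, and consider the markets that satisfy Assumptions (Minor) and (Major) and have spread at most $\kappa$. The following are equivalent.*

*(a) Inequality (1.1) holds.*

*(b) $Q\ge0$ in every such market.*

*(c) Every such market with finitely many agents has an equilibrium.*

*(d) Every such mean-field market has an equilibrium.*

*When they hold, each equilibrium is unique.*

Section 4 derives (b)–(d) and uniqueness from (a). Section 5 shows that (b)–(d) all fail when (a) does.

**Remark 3.1 (on (Minor-B)).** That assumption requires $\theta\|c^g-\mathfrak c_0\|_\infty<\gamma^g$ for some common $\mathfrak c_0$. If $\delta>0$, the penalties $c,c'$ of any two agents then satisfy $c'\le kc$ with $k:=1+2/\theta$. Taking $\mathfrak c=\mathfrak m(c^g)/k$ shows that the spread is at most $k^2$. Since $\theta(k-1)^2=4/\theta\le4k$, condition (1.1) holds. It also holds trivially for $\delta=0$, so it covers every market treated in [9].

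## 4 Equilibrium up to the threshold

### 4.1 A pair estimate for one security

Enlarge the space to $\Omega^c\times\Omega^p\times\Omega^p$. A prime denotes evaluation at the second private coordinate. Thus $x$ and $x'$ belong to two agents drawn independently from the same market. We write $x^\pm:=\max(\pm x,0)$.

**Lemma 4.1.** *Let $n=1$, let $(a,x,y)$ solve (3.6), and put $\psi_t:=\min\bigl(x_t^+,(x_t')^-\bigr)$. Then*

$$8\,\mathbb E\bigl[\psi_T(y_T-y_T')\bigr]\le(a,\Lambda a).$$

*Proof.* Let $D_t:=\{x_t>0>x'_t\}$. The process $\psi$ is adapted and absolutely continuous, and $\psi_0=0$. For almost every $t$, we have $\dot\psi_t=0$ outside $D_t$ and $\dot\psi_t\in\{a_t,-a'_t\}$ on $D_t$.

The formula for $y$ in (3.6) remains true in the enlarged filtration, because the added factor is independent. By Fubini's theorem,

$$
\mathbb E\bigl[\psi_T(y_T-y_T')\bigr]=\mathbb E\int_0^T\Bigl(\dot\psi_t(y_t-y_t')-\psi_t\bigl(c^f_tx_t-c^{f\prime}_tx'_t\bigr)\Bigr)dt .
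$$

The product $\psi_t(c^f_tx_t-c_t^{f\prime}x_t')$ is nonnegative, since $\psi_t$ vanishes outside $D_t$. Both agents face the same price, so $y-y'=-\Lambda(a-a')$. It follows that

$$
\mathbb E\bigl[\psi_T(y_T-y_T')\bigr]\le\mathbb E\int_0^T\Lambda_t\mathbf 1_{D_t}\bigl(a_ta'_t-\min(a_t^2,a_t'^2)\bigr)dt.\tag{4.1}
$$

Fix $(t,\omega^c)$ and put $q_\pm:=\mathfrak m(\mathbf 1_{\{\pm x_t>0\}})$. If $q_+q_-=0$, then $D_t$ is null in the private variables. Otherwise, $q_-\le1-q_+$ and $(1-4q_+)^2\ge0$ give

$$\frac1{q_-}\Bigl(\frac1{q_+}+8\Bigr)\ge\frac{1+8q_+}{q_+(1-q_+)}\ge16 .$$

Hence $8aa'\le a^2/q_-+(1/q_++8)a'^2$. The same argument applies with the two agents exchanged, so

$$8\bigl(aa'-\min(a^2,a'^2)\bigr)\le\frac{a^2}{q_-}+\frac{a'^2}{q_+}.$$

The integral of the right side over $D_t$, in the two private variables, equals $\mathfrak m(a_t^2\mathbf 1_{\{x_t\ne0\}})$. Since $\Lambda$ is common, substitution into (4.1) proves the claim. ∎

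### 4.2 Positivity of the impact cost

**Theorem 4.1.** *Suppose that the spread is at most $\kappa$ and that (1.1) holds, possibly with equality. Then*

$$Q(b)\ge\nu\|b\|^2,\qquad b\in\mathbb H_c,\tag{4.2}$$

*where $\nu>0$ depends only on $(\delta,L,\underline\lambda,\gamma^f)$.*

*Proof.* The first two steps show that

$$Q(b)\ge(x,c^fx)\ge\gamma^f\|x\|^2.\tag{4.3}$$

**First step: $n\ge2$.** Fix $\omega^c$, and put $u:=\mathfrak c^{1/2}x_T$ and $v:=\mathfrak c^{-1/2}c^gx_T$. Then $v=Hu$ with $I\le H\le k^2I$. From $(H-I)(k^2I-H)\ge0$ we get
$$|v|^2+k^2|u|^2\le(1+k^2)\langle u,v\rangle .$$
Let $S:=\mathfrak m(\langle u,v\rangle)\ge0$ and $G:=\langle\mathfrak m(u),\mathfrak m(v)\rangle$. The reflection $\tilde u:=u-2\mathfrak m(u)$ satisfies $\mathfrak m(|\tilde u|^2)=\mathfrak m(|u|^2)$. Hence
$$(1+k^2)S\ge2k\,\mathfrak m(\langle\tilde u,v\rangle)=2k(S-2G).$$
By (2.1),
$$S+\theta G\ge\frac\theta{4k}\bigl((k-1)^2S+4kG\bigr)\ge0 .$$
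The terminal terms of (3.8) add up to $\mathbb E[S+\theta G]$, so (4.3) follows.

**Second step: $n=1$.** Write $c:=c^g$ and $z:=x_T$. Apply Lemma 4.1 in (3.8) and symmetrize in the two agents. This gives $Q(b)-(x,c^fx)\ge\frac12\mathbb E[K]$, where

$$
K:=cz^2+c'z'^2+\theta(c+c')zz'+8\min(|z|,|z'|)\bigl(c|z|+c'|z'|\bigr)\mathbf 1_{\{zz'<0\}} .
$$

We claim that

$$K\ge2(1+\theta)\sqrt{cc'}\,zz'.\tag{4.4}$$

For $zz'\ge0$ this follows from the arithmetic-geometric mean inequality. For $zz'<0$ we may assume $|z|\ge|z'|$ by symmetry. Put
$$u:=\sqrt c\,|z|,\qquad v:=\sqrt{c'}\,|z'|,\qquad\rho:=\sqrt{c'/c}\in[1/k,k].$$
Then $K=u^2+9v^2+\bigl(8/\rho-\theta(\rho+1/\rho)\bigr)uv$, and therefore

$$K+2(1+\theta)uv=(u-3v)^2+\frac{uv}\rho\Bigl[8(\rho+1)-\theta(\rho-1)^2\Bigr].$$

The bracket is concave in $\rho$. It is nonnegative at $\rho=k$ by (2.1). At $\rho=1/k$ it equals $k^{-2}[8k(k+1)-\theta(k-1)^2]$, which is also nonnegative. This proves (4.4). Since
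$$\mathbb E\bigl[\sqrt{cc'}zz'\bigr]=\mathbb E\bigl[\mathfrak m(\sqrt c\,z)^2\bigr]\ge0,$$
we obtain (4.3).

**Third step.** We have $|\Gamma(b)|\le L\|x_T\|^2\le2L\|x\|\|a\|$. By (3.8), Young's inequality and (4.3),

$$
Q(b)\ge\frac{\underline\lambda}2\|a\|^2-\frac{2\theta^2L^2}{\underline\lambda}\|x\|^2\ge\frac{\underline\lambda}2\|a\|^2-\frac{2\theta^2L^2}{\underline\lambda\gamma^f}Q(b).
$$

Since $\|b\|\le\|a\|$, this gives (4.2). ∎

### 4.3 Existence of the optimal solution for the major agent

In our notation, the optimality system of [9] is

$$
\begin{cases}
dX_t=\{-\Lambda_t^{-1}(Y_t-\mathfrak m(Y_t))-\beta_t\}dt+d\chi_t,&X_0=\chi_0,\\
dY_t=-(c^f_tX_t+h^f_t)dt+dM_t,&Y_T=(I+\theta\mathfrak m)(c^gX_T+h^g),\\
dR_t=\{\Lambda_t^{-1}(P_t-\mathfrak m(P_t))+\beta_t\}dt,&R_0=0,\\
dP_t=c^f_tR_tdt+d\widetilde M_t,&P_T=-c^g(R_T+\theta\,\mathfrak m(R_T)),
\end{cases}\tag{4.5}
$$

with square integrable martingales $M$ and $\widetilde M$. It is closed by

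$$\beta=(\Lambda^0+2\Lambda)^{-1}\bigl(-P^0+\mathfrak m(Y)+\mathfrak m(P)\bigr),\tag{4.6}$$

where $P^0_t:=\mathbb E_t\bigl[\partial_xg_0(X^0_T)+\int_t^T\partial_xf_0(s,X_s^0)ds\bigr]$.

**Theorem 4.2.** *Suppose that (4.2) holds for some $\nu>0$. Then there is a unique equilibrium $\widehat\beta$. The system (4.5)–(4.6) has a unique square integrable solution, and its control is $\widehat\beta$.*

*Proof.* By (3.9), $J$ is continuously differentiable and strongly convex. It has a unique minimizer, which is the only zero of

$$\nabla J(\beta)=\varpi(\beta)+\mathcal A^*\beta+\Lambda^0\beta+P^0.\tag{4.7}$$

It remains to identify this equation with (4.5)–(4.6).

Fix $\beta$. The first two lines of (4.5) restate (3.2)–(3.4). By Theorem 3.1 they have a unique solution, and $\varpi(\beta)=\Lambda\beta-\mathfrak m(Y)$.

The third line forces $\mathfrak m(R_T)=V:=\int_0^T\beta_tdt$. The last two lines therefore say that $(-R,P)$ solves the clearing problem for $\beta$ with the auxiliary data

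$$\text{discount factor }0,\qquad\chi=h^f=0,\qquad h^g=-\theta c^gV.\tag{4.8}$$

By Theorem 3.1, this problem also has a unique solution. Let $\tilde a$ be its trading speed and $\tilde w=\Lambda\beta-\mathfrak m(P)$ its price. For any $b$ with response $(a,x,y)$, Fubini's theorem and (3.7) give

$$
(b,\tilde w)=(a,\Lambda\tilde a+P)=\mathcal E(a,\tilde a)-\theta\,\mathbb E\langle c^gx_T,V\rangle=(\beta,\mathcal Ab).
$$

Thus $\mathcal A^*\beta=\tilde w$, and $\nabla J(\beta)=0$ is exactly (4.6). ∎

**Remark 4.1 (on verification).** The Hamiltonian in [9] contains the term $-\langle\beta,\mathfrak m(y)\rangle$ and is otherwise affine in $y$. It is therefore not jointly convex in $(y,\beta)$, although the verification arguments there use that property. Theorem 4.1 supplies the required convexity at the level of the cost functional. By Remark 3.1, the optimality statements of [9] are correct.

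## 5 Manipulation beyond the threshold

### 5.1 Markets with deterministic types

Let $\Lambda=\lambda I$ with a constant $\lambda>0$. Divide the population into finitely many types $j$, known at time $0$, with proportions $q_j$ and deterministic coefficients $(c_j^f(t),c^g_j)$. In the mean-field market the type is a function of $\xi^1$. The data $\chi,h^f,h^g$ do not affect $Q$ and are arbitrary.

It is easiest to choose the price first. For a deterministic $w\in L^2([0,T];\mathbb R^n)$, let $a^j$ minimize

$$
\frac12\int_0^T\bigl(\lambda|a_t|^2+\langle x_t,c^f_j(t)x_t\rangle\bigr)dt+\frac12\langle x_T,c^g_jx_T\rangle+\int_0^T\langle w_t,a_t\rangle dt\tag{5.1}
$$

over deterministic $a$. The Euler equation is $\lambda a^j+y^j+w=0$. Hence $(a^j)$ is the response to $b:=-\sum_jq_ja^j$, and

$$
Q(b)=-\sum_jq_j\int_0^T\langle w_t,a^j_t\rangle dt+\theta\Bigl\langle\sum_jq_jx^j_T,\sum_jq_jc^g_jx^j_T\Bigr\rangle.\tag{5.2}
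$$

Suppose that $Q(b)<0$. Choose the major agent with $\chi^0=0$, $\Lambda^0=\varepsilon I$ and $f_0=g_0=\frac\varepsilon2|x|^2$. For small $\varepsilon>0$ we have $Q(b)+J_0(b)<0$, and so

$$J(rb)=r^2\bigl(Q(b)+J_0(b)\bigr)+r\,(b,\varpi(0))\longrightarrow-\infty\qquad(r\to\infty).\tag{5.3}$$

This market has no equilibrium.

To make (5.2) negative, we may use *rigid* types. A rigid type has $c^f_j=0$ and obeys a constraint $\Pi_tx_t=0$, where $\Pi_t$ is a deterministic orthogonal projection. By Lemma A.1, its minimizer is the weak limit, as $\tau\downarrow0$, of the minimizers for the admissible coefficients $c_j^f(t)=\tau I+\tau^{-1}\Pi_t$. The right side of (5.2) is weakly continuous in $(a^j)$. A negative value for rigid types therefore gives a negative value for admissible types.

### 5.2 One security

**Theorem 5.1.** *Let $n=1$ and suppose that (1.1) fails. For every $T>0$ there are a four-agent market and a mean-field market, each with two deterministic types and spread at most $\kappa$, in which $Q$ takes negative values and $\inf J=-\infty$.*

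*Proof.* Let $h\in(0,T/2)$ and $\lambda:=hk(k+3)/2$. We use two rigid types.

- Type 1 has proportion $1/4$, penalty $c_1^g=1$ and no constraint.
- Type 2 has proportion $3/4$, penalty $c^g_2=k^2$ and the constraint $x_t=0$ on $[0,T-h]$.

Consider the following price and trading speeds.

| | $t<T-h$ | $t>T-h$ |
|---|---|---|
| $w_t$ | $-3k-3\lambda(k+1)/(T-h)$ | $\frac32k(k+1)$ |
| $a^1_t$ | $3(k+1)/(T-h)$ | $-3/h$ |
| $a^2_t$ | $0$ | $-1/h$ |

Then $x^1_T=3k$ and $x_T^2=-1$. Direct substitution gives $\lambda a^1+x^1_T+w=0$ on $[0,T]$, and $\lambda a^2+k^2x^2_T+w=0$ on $(T-h,T]$. These are the Euler equations of the two problems, so both speeds are optimal.

The major agent sells $\frac34(k+1)$ in the first period and buys back $\frac32$ in the second. Thus

$$
\int_0^Tw_tb_tdt=\tfrac92k(k+1)+O(h),\qquad\mathfrak m(x_T)=\tfrac34(k-1),\qquad\mathfrak m(c^gx_T)=-\tfrac34k(k-1).
$$

The right side of (5.2) equals

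$$\frac{9k}{16}\Bigl[8(k+1)-\theta(k-1)^2\Bigr]+O(h),$$

which is negative for small $h$. Section 5.1 completes the proof. ∎

In this example the major agent is a net seller, yet she raises the closing price. Her trading speed is bounded and can be set to zero at time $T$.

### 5.3 Several securities

With a second security the major agent can steer the types separately. For scalar terminal penalties, this gives the exact threshold for each finitely supported distribution of penalties.

**Theorem 5.2.** *Let a finite or mean-field population consist of finitely many classes, known at time $0$, with deterministic proportions $q_j$ and constant penalties $c^g_j=c_jI$. Put*
$$\sigma:=\sqrt{\mathfrak m(c)\,\mathfrak m(1/c)}\ge1 .$$

*(i) If $\theta(\sigma-1)\le2$, there is a unique equilibrium for every $n$ and every choice of the remaining data.*

*(ii) If $\theta(\sigma-1)>2$ and $n\ge2$, then for every $T>0$ there are constant matrices $\Lambda$ and $c^f_j$, and a major agent, for which $Q$ takes negative values and $\inf J=-\infty$.*

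*Proof.* (i) In a real Hilbert space, the quadratic form $z\mapsto\langle z,u\rangle\langle z,v\rangle$ has spectrum contained in $\{0,\frac12(\langle u,v\rangle\pm|u||v|)\}$. Use the inner product $\mathfrak m(c\,z\tilde z)$, with $u=1/c$ and $v=1$. This gives
$$\mathfrak m(z)\,\mathfrak m(cz)\ge-\tfrac12(\sigma-1)\,\mathfrak m(cz^2).$$
Applying it to each coordinate of $x_T$ in (3.8) yields $Q(b)\ge\underline\lambda\|b\|^2$. Theorem 4.2 now applies.

(ii) Put $z_j:=c_j^{-1}\mathfrak m(1/c)^{-1/2}-\mathfrak m(c)^{-1/2}$. Then
$$\mathfrak m(cz^2)=\frac{2(\sigma-1)}\sigma,\qquad \mathfrak m(z)\,\mathfrak m(cz)=-\frac{(\sigma-1)^2}\sigma .$$
For $\eta>0$, let type $j$ be rigid and restricted to multiples of the portfolio $u_j:=e_1+\eta c_jz_je_2$. Take the constant price $w:=-e_2/\eta$. With $x_t=\phi_tu_j$, the cost (5.1) becomes
$$\frac{|u_j|^2}2\Bigl(\lambda\int_0^T\dot\phi_t^2dt+c_j\phi_T^2\Bigr)-c_jz_j\phi_T .$$
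Its minimizer is linear in $t$, with
$$\phi^j_T=\frac{c_jz_j}{(c_j+\lambda/T)|u_j|^2}.$$
As $\lambda,\eta\downarrow0$, we have $x_T^j\to z_je_1$ and $-\int_0^T\langle w,a^j_t\rangle dt=c_jz_j\phi_T^j\to c_jz_j^2$. The right side of (5.2) therefore tends to
$$\mathfrak m(cz^2)+\theta\,\mathfrak m(z)\,\mathfrak m(cz)=\frac{\sigma-1}\sigma\bigl[2-\theta(\sigma-1)\bigr]<0 .$$
Fix small $\lambda$ and $\eta$ and apply Section 5.1. ∎

For two classes of equal size with penalties $I$ and $\kappa I$, we have $\sigma-1=(k-1)^2/(2k)$. Part (ii) thus applies whenever (1.1) fails with $n\ge2$, already for two minor agents. Together with Theorems 4.1, 4.2 and 5.1, this completes the proof of Theorem 3.2.

### 5.4 A fixed market as $\delta\uparrow1$

The preceding examples use extreme running costs and a nearly risk-neutral major agent in order to reach the exact constants. The breakdown itself needs neither.

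**Theorem 5.3.** *Consider an $N$-agent market with $n=1$ and constant coefficients $\Lambda=\lambda$, $c_i^f$ and $c^g_i$, where the $c^f_i$ are pairwise distinct. Fix all data except $\delta$, including the major agent's costs. If the $c_i^g$ are all equal, there is a unique equilibrium for every $\delta<1$. Otherwise there is $\bar\delta<1$ such that $\inf J=-\infty$ for every $\delta\in(\bar\delta,1)$.*

*Proof.* The first claim is the case $\kappa=1$ of Theorem 3.2.

For the second, put $\rho_i:=(c^f_i/\lambda)^{1/2}$. Test the Euler equation of (5.1) with the position $\sinh(\rho_it)$. Integration by parts gives

$$
\bigl(\lambda\rho_i\cosh(\rho_iT)+c^g_i\sinh(\rho_iT)\bigr)x^i_T=-\rho_i\int_0^Tw_t\cosh(\rho_it)dt .
$$

The functions $\cosh(\rho_it)$ are linearly independent, so a suitable $w$ produces any prescribed vector $(x^i_T)_{i=1}^N$. Since the $c^g_i$ are not all equal, we can arrange $\mathfrak m(x_T)=1$ and $\mathfrak m(c^gx_T)=-1$.

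The corresponding $b$ does not depend on $\delta$ and has $\Gamma(b)=-1$. By Assumption (Major), $J_0(rb)\le Cr^2+O(r)$ with $C$ independent of $\delta$. Hence
$$J(rb)\le\bigl(\mathcal E(a,a)+C-\theta\bigr)r^2+O(r),$$
and $\theta\to\infty$ as $\delta\uparrow1$. ∎

## 6 Convergence to the mean-field limit

Given a mean-field market, its *$N$-agent counterpart* assigns to agent $i$ the mean-field data evaluated at $(\omega^0,\omega^i)$. The major agent's normalized data are unchanged. A superscript $N$ refers to this market.

### 6.1 Up to the threshold

**Theorem 6.1.** *Suppose that the mean-field market has spread at most $\kappa$ and that (1.1) holds. Then the equilibrium strategies and prices satisfy*

$$\|\widehat\beta^N-\widehat\beta\|+\|\widehat\varpi^N-\widehat\varpi\|+\|\widehat\varpi_T^N-\widehat\varpi_T\|\le CN^{-1/2},$$

*with $C$ independent of $N$.*

*Proof.* **First step.** Fix an $\overline{\mathbb F}^0$-progressive order flow $\beta$. Let $(\alpha,Y^\circ,w,\zeta)$ be given by Theorem 3.1 in the mean-field market, and let $(\alpha^i,Y^{\circ,i})$ be their copies at $(\omega^0,\omega^i)$.

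By independence, the formula (3.2) for $Y^{\circ,i}$ remains valid under full information. Moreover, $\Lambda\alpha^i+Y^{\circ,i}=-w$ for every $i$. By the uniqueness in Theorem 3.1, these copies form the $N$-agent allocation for the flow $\tilde\beta:=-\frac1N\sum_i\alpha^i$. Thus
$$w^N(\tilde\beta)=w,\qquad\zeta^N(\tilde\beta)=-\frac1N\sum_iY_T^{\circ,i}.$$
Given $\omega^0$, the summands are i.i.d. Hence
$$\|\tilde\beta-\beta\|^2\le\frac{\|\alpha\|^2}N,\qquad\|\zeta^N(\tilde\beta)-\zeta\|^2\le\frac{\|Y_T^\circ\|^2}N .$$
The Lipschitz constants in Theorem 3.1 do not depend on $N$, so

$$\|w^N(\beta)-w(\beta)\|+\|\zeta^N(\beta)-\zeta(\beta)\|\le CN^{-1/2}.\tag{6.1}$$

**Second step.** Apply (6.1) at $\beta=\widehat\beta$, first with the original data and then with the auxiliary data (4.8). This controls the differences in the first two terms of (4.7). The last two terms are the same in both markets. Since $\nabla J(\widehat\beta)=0$, we obtain $\|\nabla J^N(\widehat\beta)\|\le CN^{-1/2}$.

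Each counterpart has spread at most $\kappa$. By Theorem 4.1, the functionals $J^N$ are strongly convex with a common modulus, and
$$2\nu\|\widehat\beta^N-\widehat\beta\|\le\|\nabla J^N(\widehat\beta)\| .$$
The price estimates follow from (3.5), (6.1) and the Lipschitz bounds. ∎

### 6.2 Beyond the threshold

Beyond the threshold, even a well-posed mean-field market need not describe any large finite market.

**Theorem 6.2.** *Suppose that (1.1) fails. There is a mean-field market with spread at most $\kappa$ that has a unique equilibrium, while $\inf J^N=-\infty$ for all sufficiently large $N$.*

*Proof.* Section 5 provides two admissible types with penalties $I$ and $\kappa I$, a price $w$ and a major agent with the following property. For some proportion $q\in(0,1)$, the flow $b_q:=-qa^1-(1-q)a^2$ satisfies $Q(b_q)+J_0(b_q)<0$. The speeds $a^j$ do not depend on $q$. By (5.2), the inequality persists for all $q$ in an open interval $U\subset(0,1)$.

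Now let each agent be of type 1 with probability $p>0$, independently, with types revealed at time $0$. As $p\downarrow0$, the number $\sigma$ in Theorem 5.2 tends to $1$. For small $p$, the mean-field market therefore has a unique equilibrium.

For every large $N$ there is an integer $m$ with $q:=m/N\in U$. The event $E$ that exactly $m$ agents are of type 1 belongs to $\mathcal G_0$ and has positive probability. By (3.6), an agent of type $j$ responds to $\mathbf 1_Eb_q$ with $\mathbf 1_Ea^j$. The coefficient of $r^2$ in $J^N(r\mathbf 1_Eb_q)$ is thus $\mathbb P(E)$ times the negative coefficient in (5.3). ∎

## 7 Marking the major agent's position

In [9] the major agent's terminal cost does not involve the closing price. Suppose instead that she marks her position with a factor $\delta_0\in[0,\delta]$, so that $-\delta_0\mathbb E\langle\varpi_T(\beta),X_T^0\rangle$ is added to $J$.

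**Corollary 7.1.** *Let $0\le\delta_0\le\delta<1$. All finite and mean-field markets with spread at most $\kappa$ have an equilibrium if and only if*

$$(\sqrt\kappa-1)\Bigl(\sqrt{\frac{1-\delta_0}{1-\delta}}-1\Bigr)\le C_n .$$

*The equilibrium is then unique. In particular, if $\delta_0=\delta$, no restriction on the spread is needed.*

*Proof.* By (3.5), the added term is $-\delta_0(1+\theta)\Gamma(\beta)$ plus a continuous affine functional. Thus $\theta$ in (3.8) is replaced by $\vartheta:=(\delta-\delta_0)/(1-\delta)\ge0$, and $1+\vartheta=(1-\delta_0)/(1-\delta)$. Neither $\mathcal E$ nor $\Gamma$ depends on the discount factors. Theorem 4.1 with $\vartheta$ gives strong convexity under the stated inequality, and the examples of Section 5 apply when it fails. ∎

We do not treat the case $\delta_0>\delta$, in which $\Gamma$ enters with the opposite sign.

## Appendix A. A penalization lemma

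**Lemma A.1.** *Let $B_0,B_1,B_2$ be bounded, symmetric, nonnegative bilinear forms on a real Hilbert space, with $B_0$ coercive. For a given $w$, let $a_\tau$ minimize*
$$\tfrac12(B_0+\tau B_1+\tau^{-1}B_2)(a,a)+\langle w,a\rangle .$$
*As $\tau\downarrow0$, $a_\tau$ converges weakly to the minimizer of $\frac12B_0(a,a)+\langle w,a\rangle$ on the closed subspace $\mathcal N:=\{a:B_2(a,a)=0\}$.*

*Proof.* Testing the Euler equation with $a_\tau$ shows that $(a_\tau)$ is bounded and that $B_2(a_\tau,a_\tau)\le C\tau$. By weak lower semicontinuity, every weak limit point $a$ lies in $\mathcal N$.

For $\tilde a\in\mathcal N$, the Cauchy–Schwarz inequality gives $B_2(a_\tau,\tilde a)=0$. Testing with $\tilde a$ and passing to the limit yields $B_0(a,\tilde a)+\langle w,\tilde a\rangle=0$. This equation characterizes the constrained minimizer, so the limit is unique. ∎

In Section 5 the lemma is applied on $L^2([0,T];\mathbb R^n)$ with
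$$B_0(a,a)=\lambda\int_0^T|a_t|^2dt+\langle x_T,c_j^gx_T\rangle,\quad B_1(a,a)=\int_0^T|x_t|^2dt,\quad B_2(a,a)=\int_0^T|\Pi_tx_t|^2dt .$$
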